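# The Limit of Weak Selection in UMDA and Its Prediction from the Initial Fitness Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite population without mutation ends with a single genotype. We ask what the initial distribution of fitness values says about the fitness of this genotype if nothing is known about the genes. We answer the question for the univariate marginal distribution algorithm (UMDA) with binary genes and $M$ parents, drawn independently by proportionate selection. Selection is weak in the classical sense: relative deviations from the initial average fitness are at most $\gamma/M$, with $\gamma$ fixed and $M\to\infty$. The number of loci and the gene interactions are arbitrary.

If fitness deviations are measured in units of $1/M$, the possible final distributions are exactly those obtained as follows. Take any rule which stops a Brownian motion, within $[-\gamma,\gamma]$, with the initial fitness distribution. Then apply the same rule to a Brownian motion with drift one. The stopping rules of Root and Rost give the largest and the smallest cumulative response.

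If the initial distribution is that of a linear function in a uniformly random population, no form of gene interaction exceeds Robertson's classical limit. If it is uniform on $[-\gamma,\gamma]$ and $\gamma$ is large, the possible expected responses range from $(2+o(1))\ln\gamma$ to $\gamma-O(1)$.

## 1 Introduction

Mühlenbein (1997) distinguishes two ways of predicting the outcome of selection. The microscopic way follows the gene frequencies. The macroscopic way uses only the fitness values measured in the population. He derived exact response equations for UMDA with an infinite population. Under proportionate selection the algorithm moves if and only if the additive genetic variance $V_A$ is positive. He also pointed out that the quantity of real interest is the cumulative response, and he doubted that finite populations could be analyzed.

In this paper we determine how far macroscopic prediction of the cumulative response can go in a finite population under weak selection. Suppose that we know the complete histogram of fitness values in the first generation. We know neither the number of loci nor how they interact. Which distributions of the final fitness are then possible?

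The histogram does not determine the outcome, but the set of possible outcomes has an exact description. The genetic details enter only through a stopping rule for a one-dimensional Brownian motion. The histogram prescribes the distribution of the stopped motion, and every rule meeting this prescription can be approximated by fitness functions. Our question thus becomes an instance of the Skorokhod embedding problem of probability theory. To our knowledge this connection is new.

Section 2 defines the algorithm and reviews earlier work. In Section 3 we analyze one generation, with error terms which do not depend on the number of loci. Section 4 shows that every fitness function leads to a stopping rule. Section 5 proves the converse and contains the main theorem. In Section 6 we compute the best and the worst case. Section 7 compares them with the classical prediction. Two longer proofs are given in the appendices.

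Throughout, genes are binary, there is no mutation, and gene frequencies may reach 0 and 1.

## 2 Cumulative response and the limit of selection

Genotypes are vectors $x\in\{0,1\}^n$. A vector $p\in[0,1]^n$ of gene frequencies defines the product distribution $p(x)$. For a function $\varphi$ of the genotype we write
$$\varphi(p)=\sum_x p(x)\varphi(x).$$
This is a multilinear function of $p$. Let $f>0$ be the fitness function.

**UMDA with $M$ parents**

- **STEP 0:** Choose $p(0)$ and set $t=0$.
- **STEP 1:** With $p=p(t)$, draw parents $x^1,\dots,x^M$ independently from the distribution $p(x)f(x)/f(p)$.
- **STEP 2:** Set $p(t+1)=\frac1M\sum_j x^j$, increase $t$ and return to STEP 1.

STEP 1 can be implemented by generating points from $p$ and accepting each with probability proportional to its fitness. After one generation the algorithm is a finite Markov chain. In every state all parents coincide with positive probability. The population therefore becomes fixed at a random genotype $X$.

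We normalize $f$ by $f(p(0))=1$ and write $f=1+u/M$.

**Definition:** An *experiment* consists of $M$, $n$, $p(0)$ and a function $u$ with $u(p(0))=0$ and $|u|\le\gamma$. Its *initial distribution* $\nu_M$ is the distribution of $u$ under $p(0)$. Its *final distribution* $\mu_M$ is the distribution of $u(X)$. The mean $R$ of the final distribution is the *limit of selection*.

The expected cumulative response is $R/M$. We keep $\gamma$ fixed. The letter $C$ denotes constants which depend on $\gamma$ only, and $M$ is assumed to exceed such a constant.

The scaling goes back to single-locus theory, where the chance of fixation depends on the product of population size and selection coefficient (Kimura, 1962). Robertson (1960) used it in his theory of selection limits. For additive genes with small effects, his prediction in our haploid notation is
$$R\approx V,\tag{1}$$
where $V$ is the variance of the initial distribution.

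The closest earlier work is that of Paixão and Barton (2016). They extended (1) to arbitrary gene interactions when drift dominates selection. When selection dominates, they found that the response depends on the structure of the fitness function. Our results hold for every fixed $\gamma$ and determine the exact range of this dependence. Equation (1) will reappear as the first term of an expansion.

Two other results are related. Livnat et al. (2014) studied functions with two fitness values in a closely related model. They proved that a sufficiently large population reaches the higher value with high probability. Yuzbashyan et al. (2026) computed fixation probabilities for several alleles at one locus.

We borrow two general ideas. Treating selection as a change of measure applied to a neutral process goes back to Dawson (1978). Hobson (1998) used Skorokhod embeddings in finance to obtain bounds which hold for all models with a given marginal distribution.

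## 3 Analysis of one generation

Fix $p$, omit the loci which are already fixed, and let $v_i=p_i(1-p_i)$. The functions
$$\chi_S(x)=\prod_{i\in S}\frac{x_i-p_i}{\sqrt{v_i}}$$
are orthonormal under $p$. We denote the coefficients of $\varphi$ in this basis by $\hat\varphi(S)$. The sums $V_k=\sum_{|S|=k}\hat u(S)^2$ are Fisher's variance components of $u$, and $V_1=V_A$.

Let $p'$ be the next frequency vector and let $Y=u(p')-u(p)$ be the response. We write $E_0$ for expectation under the *neutral law*, where the parents are drawn from $p(x)$. Under this law the $p_i'$ are independent, with mean $p_i$ and variance $v_i/M$. Hence $E_0\varphi(p')=\varphi(p)$ for all $\varphi$, and
$$\Gamma:=E_0Y^2=\frac{V_1}{M}+\frac{V_2}{M^2}+\dots+\frac{V_n}{M^n}\le\frac{\gamma^2}{M}.\tag{2}$$
For $M=2$ this is Fisher's covariance between mid-parent and offspring.

The length of a run cannot be bounded independently of $n$, but the expected sum of $\Gamma$ over the run can. We therefore need error terms proportional to $\Gamma$.

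**Theorem 1** *For $M\ge32$ we have $E_0Y^4\le 32\gamma^2\,\Gamma/M$.*

The proof is in Appendix 1. The next theorem says that selection weights a generation by approximately $1+Y$, for all orders of gene interaction at once. To obtain this uniformly in $n$, we modify the neutral law very slightly.

**Theorem 2** *There is a law for $p'$, with expectation $\tilde E$, which has the following properties.*

*(a) Its density with respect to the neutral law differs from 1 by at most $CM^{-3}$.*

*(b) $\tilde EY=0$, and $|\tilde E\varphi(p')-\varphi(p)|\le C\Gamma/M$ whenever $|\varphi|\le1$.*

*(c) With respect to this law, the law of $p'$ under selection has density $1+Y+\varepsilon$, where $\tilde E\varepsilon=0$ and $\tilde E\varepsilon^2\le C\Gamma/M$.*

**Proof:** Put $g=(u-u(p))/f(p)$, so that $f/f(p)=1+g/M$. Since $f(p)\ge1/2$, we have $|g|\le4\gamma$. Also $\hat g(\emptyset)=0$. Let
$$\Gamma_m=\sum_S\hat g(S)^2m^{-|S|}.$$
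Then $\Gamma_M\le4\Gamma$, and $\Gamma_m\le16\gamma^2$ for all $m\ge1$.

The law of $p'$ under selection has density $L=E_0[\prod_j(1+g(x^j)/M)\mid p']$ with respect to the neutral law. By symmetry,
$$L=1+\sum_{k=1}^ML_k,\qquad L_k=\binom Mk M^{-k}\,E_0[g(x^1)\cdots g(x^k)\mid p'].$$
Each $L_k$ has neutral mean zero. We treat three ranges of $k$.

*The term $k=1$.* Under the neutral law, given $p'$, the parent $x^1$ has the product distribution $p'$. Therefore $L_1=g(p')=Y/f(p)$, and $|L_1-Y|\le C|Y|/M$.

*The terms $2\le k\le\sqrt M/2$.* Let $m=\lfloor M/k\rfloor\ge M/(2k)$. Form $k$ disjoint groups of $m$ parents, with $x^j$ in the $j$-th group. Condition on the frequency vectors $p^{(1)},\dots,p^{(k)}$ of the groups and on the remaining parents. These data determine $p'$. The conditional expectation of $g(x^1)\cdots g(x^k)$ is $\prod_j g(p^{(j)})$, which has second moment $\Gamma_m^k$. Jensen's inequality gives
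$$E_0L_k^2\le\Gamma_m^k/(k!)^2.$$
Since $M/m^2\le4k^2/M\le1$, the Cauchy–Schwarz inequality gives
$$\Gamma_m^2\le\Gamma_M\sum_S\hat g(S)^2(M/m^2)^{|S|}\le4\Gamma\cdot16\gamma^2\cdot\frac{4k^2}{M}.$$
Thus
$$(E_0L_k^2)^{1/2}\le \frac{4k(4\gamma)^{k-1}}{k!}\sqrt{\Gamma/M}.$$
The sum of these $L_k$ therefore has second moment at most $C\Gamma/M$.

*The terms $k>\sqrt M/2$.* Call their sum $H$. From $|L_k|\le(4\gamma)^k/k!$ we get $|H|\le CM^{-3}$.

We also need the correlation of $H$ with $\varphi(p')$. Expand $\chi_T(p')=\prod_{i\in T}\frac1M\sum_j\chi_{\{i\}}(x^j)$ and use the independence of the parents. This yields
$$e_T:=E_0[g(x^1)\cdots g(x^k)\chi_T(p')]=M^{-|T|}\sum_{J:T\to\{1,\dots,k\}}\ \prod_{j=1}^k\hat g(J^{-1}(j)).$$
The sum has $k^{|T|}\le M^{|T|}$ terms. Applying Cauchy–Schwarz to it and summing over $T$ gives $\sum_Te_T^2\le\Gamma_M^k$. For $|\varphi|\le1$ it follows that $|E_0[L_k\varphi(p')]|\le(4\Gamma)^{k/2}/k!$. We may assume $M\ge256$, so that $k>8$. Then
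$$|E_0[H\varphi(p')]|\le C\Gamma^4.\tag{3}$$

Now let $c=E_0[HY]/\Gamma$, with $c=0$ if $\Gamma=0$. By (3) and (2), $|c|\le C\Gamma^3\le CM^{-3}$. We define the new law by the density
$$D=1+H-cY.$$
Then $E_0D=1$ and $E_0[DY]=0$. The bounds on $H$ and $c$ give (a) and (b). Finally,
$$\frac LD=1+\frac1D\Big(L_1+cY+\sum_{2\le k\le\sqrt M/2}L_k\Big)=1+Y+\varepsilon,$$
and the estimates above give $\tilde E\varepsilon^2\le C\Gamma/M$. Since $\tilde E[L/D]=1$ and $\tilde EY=0$, we have $\tilde E\varepsilon=0$. □

## 4 The equation for the limit of selection

Let $B$ be a standard Brownian motion started at 0. Its filtration may contain additional randomness.

**Definition:** A *stopping rule* is a stopping time $\tau$ such that $|B_t|\le\gamma$ for all $t\le\tau$. Let $\nu_\tau$ be the distribution of $B_\tau$, and define $\mu_\tau$ by
$$\int\varphi\,d\mu_\tau=E\big[\varphi(B_\tau)\,e^{B_\tau-\tau/2}\big].\tag{4}$$
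We call $(\nu_\tau,\mu_\tau)$ a *Brownian pair*, and we put $\mathcal L(\nu)=\{\mu_\tau:\nu_\tau=\nu\}$.

The weight in (4) is the terminal value of a bounded martingale, so it defines a probability measure $Q$. By Girsanov's theorem, $B_t-\min(t,\tau)$ is a Brownian motion under $Q$. Thus $\mu_\tau$ is the result of applying the same rule to a motion with drift one. If $\nu$ has two atoms, $\tau$ must be an exit time, and (4) is the single-locus formula of Kimura (1962).

We use the following form of Skorokhod's theorem (Chacon and Walsh, 1976; see also Obłój, 2004).

**Embedding theorem:** *Let $\alpha$ and $\beta$ be probability distributions on $[-\gamma,\gamma]$ with*
$$\int|x-y|\,\alpha(dy)\le\int|x-y|\,\beta(dy)\quad\text{for all real }x.$$
*Then a Brownian motion started with distribution $\alpha$ can be stopped with distribution $\beta$ without leaving $[-\gamma,\gamma]$.*

The condition holds if $\alpha$ is the point mass at the mean of $\beta$. Hence $\mathcal L(\nu)$ is not empty when $\nu$ has mean zero. It is convex, because rules can be mixed.

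Every stopping rule has finite moments and satisfies
$$E\tau=EB_\tau^2,\qquad E\tau^2\le4EB_\tau^4.\tag{5}$$
The inequality follows from $E[B_\tau^4-6\tau B_\tau^2+3\tau^2]=0$ and Cauchy–Schwarz. Both relations also hold conditionally for the increments between two stopping rules.

**Theorem 3** *For every experiment there is a stopping rule $\tau$ such that, in total variation,*
$$\|\nu_M-\nu_\tau\|\le C/M,\qquad\|\mu_M-\mu_\tau\|\le C/\sqrt M.$$
*The constant depends only on $\gamma$, and not on $n$, $p(0)$ or $u$.*

**Proof:** Run the chain with the transition law of Theorem 2. By (a) it also becomes fixed. By (b) the average $w_t=u(p(t))$ is a martingale in $[-\gamma,\gamma]$ with $w_0=0$. Let $Y_t,\Gamma_t,\varepsilon_t$ refer to generation $t$, and write $[w]=\sum_tY_t^2$. Then $\tilde E[w]\le\gamma^2$. Theorems 1 and 2 give
$$\tilde E\sum_t\Gamma_t\le2\gamma^2,\qquad\tilde E\sum_tY_t^4\le\frac CM,\qquad\tilde E\sum_t\varepsilon_t^2\le\frac CM.\tag{6}$$

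We construct this chain from $B$. Suppose that $p(t)$ and a time $T_t$ with $B_{T_t}=w_t$ are given. By the embedding theorem we can stop at a time $T_{t+1}$ such that $B_{T_{t+1}}$ has the conditional distribution of $w_{t+1}$. We then use independent randomness to draw $p(t+1)$ conditionally on this value. Let $\tau$ be the total time used until fixation. It is a stopping rule, and $B_\tau=u(X)$.

Summing Theorem 2(b) over the generations and using (6) gives $|\tilde E\varphi(X)-\varphi(p(0))|\le C/M$ for $|\varphi|\le1$. This is the first assertion.

By (5), the variables $T_{t+1}-T_t-Y_t^2$ are martingale differences with second moments at most $5\tilde EY_t^4$. Hence
$$\tilde E(\tau-[w])^2\le C/M.\tag{7}$$

The law of the whole run under selection has density
$$Z=\prod_t(1+Y_t+\varepsilon_t).$$
Only finitely many factors differ from 1. We compare $Z$ with $Z^*=e^{B_\tau-\tau/2}$.

By (6), outside an event of probability at most $C/M$, all $|Y_t|$ and $|\varepsilon_t|$ are at most $1/4$. In that case expansion of the logarithm gives
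$$|\ln Z-\ln Z^*|\le\Big|\sum_t\varepsilon_t\Big|+\frac12\big|\tau-[w]\big|+C\sum_t\big(|Y_t\varepsilon_t|+\varepsilon_t^2+|Y_t|^3\big).$$
The $\varepsilon_t$ are martingale differences. By (6), (7) and Cauchy–Schwarz, the right side has expectation at most $C/\sqrt M$.

Both $Z$ and $Z^*$ have mean 1, and $Z^*\le e^\gamma$. Therefore
$$\tilde E|Z-Z^*|=2\tilde E(Z^*-Z)^+\le2e^\gamma\,\tilde E\min(1,|\ln Z-\ln Z^*|)\le C/\sqrt M.$$
This gives the second assertion. □

**Corollary:** *If all $p_i(0)=1/2$ and $|\varphi|\le1$, then*
$$\Big|E\varphi(X)-E_0\big[\varphi(X)\,e^{u(X)-[w]/2}\big]\Big|\le C\big(M^{-1/2}+n/M\big),\tag{8}$$
*where $E$ refers to the run with selection and $E_0$ to the neutral run.*

**Proof:** With $\tilde E$ in place of $E_0$, the bound follows from the preceding proof and (7).

In the neutral run, each step of an unfixed gene frequency has variance at least $1/(2M^2)$. The expected sum of these variances is $1/4$. So the run lasts at most $nM^2/2$ generations on average. By Theorem 2(a), the neutral and the modified run can be coupled so that they differ with probability at most $Cn/M$. □

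**Lemma (closure):** *A weak limit of Brownian pairs is a Brownian pair.*

**Proof:** Since $E\tau\le\gamma^2$, the joint laws of $(B,\tau)$ are tight. Pass to a convergent subsequence.

For each $t$, the increments of $B$ after $t$ are independent of the pair formed by the path up to $t$ and $\min(\tau,t)$. All these objects depend continuously on $(B,\tau)$, so the independence persists in the limit. Hence the limiting $B$ is a Brownian motion in the right-continuous filtration generated by these pairs. The limiting $\tau$ is a stopping time of this filtration.

Finally, $\sup_{t\le\tau}|B_t|$, $B_\tau$ and the weight in (4) are continuous in $(B,\tau)$, and the weight is at most $e^\gamma$. So $\tau$ is a stopping rule with the limiting pair. □

## 5 Fitness functions with a prescribed limit

We first replace Brownian motion by a random walk. Let $\delta>0$ be such that $\gamma/\delta$ is an integer.

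**Definition:** A *lattice rule* stops the simple symmetric random walk $S_0=0,S_1,\dots$ with step size $\delta$. At each time it stops with a probability depending on the path so far, and it always stops at $\pm\gamma$. Let $\kappa$ be the number of steps. The pair of the rule consists of the distribution of $S_\kappa$ and its distribution under the weight $e^{S_\kappa}(\cosh\delta)^{-\kappa}$.

Under this weight the walk steps upward with probability $e^\delta/(2\cosh\delta)$. For a distribution $\nu$, let $\nu_\delta$ be obtained by splitting the mass at each point between the two neighboring lattice points, preserving its mean.

**Lemma (lattice approximation):** *The pair of a lattice rule is a Brownian pair. Conversely, for each Brownian pair $(\nu,\mu)$ there are lattice rules with pairs $(\nu_\delta,\mu_\delta)$ such that $\mu_\delta\to\mu$ weakly as $\delta\to0$.*

**Proof:** Let $0=\sigma_0<\sigma_1<\dots$ be the successive times at which $B$ has moved by $\pm\delta$. The directions and the durations of these steps are all independent, and $Ee^{-\sigma_1/2}=1/\cosh\delta$. So the stopping rule $\sigma_\kappa$ has the same pair as the lattice rule.

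Conversely, let $\tau$ have the pair $(\nu,\mu)$. Let $\tau'$ be the first time from $\tau$ on at which $B$ is a lattice point. Then $B_{\tau'}$ has distribution $\nu_\delta$. Moreover $|B_{\tau'}-B_\tau|\le\delta$ and $E(\tau'-\tau)\le\delta^2$.

The martingale $B_{\min(\sigma_k,\tau')}$ makes a number $\kappa$ of steps $\pm\delta$ and then stays constant. Given its past, the two directions are equally likely. It therefore has the law of a walk stopped by a lattice rule. As in (7), relation (5) gives
$$E(\tau'-\kappa\delta^2)^2\le5\delta^4E\kappa\le5\delta^2\gamma^2.$$
Also $|\ln\cosh\delta-\delta^2/2|\le\delta^4/12$. So the weights $e^{B_\tau-\tau/2}$ and $e^{B_{\tau'}}(\cosh\delta)^{-\kappa}$ differ by at most $C\delta$ in mean. □

A stopping rule makes its decisions one after another, whereas UMDA changes all loci simultaneously. Parity functions provide the necessary delay. Under drift, the average parity of $m$ loci stays close to zero for about $M\ln m$ generations and is then decided. Blocks of very different lengths are therefore decided in a fixed order. This leads to the main theorem.

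**Theorem 4** *Let $\nu$ and $\mu$ be distributions on $[-\gamma,\gamma]$, and let $\nu$ have mean zero. The following statements are equivalent.*

*(i) There are experiments with $M\to\infty$ such that $\nu_M\to\nu$ and $\mu_M\to\mu$ weakly. The number of loci may depend on $M$ in any way.*

*(ii) $\mu\in\mathcal L(\nu)$.*

*(iii) There are experiments as in (i) with all $p_i(0)=1/2$ and with initial additive variance zero.*

**Proof:** Theorem 3 and the closure lemma show that (i) implies (ii). Clearly (iii) implies (i). We show that (ii) implies (iii).

*Reduction to finitely many signs.* By a diagonal argument, the set of pairs satisfying (iii) is closed. It therefore suffices to treat lattice rules. By a further approximation, we may assume that $\kappa$ is bounded and that all stopping probabilities are dyadic rationals.

Such a rule can be carried out by reading fair signs $y_1,\dots,y_K\in\{\pm1\}$ in order. Put $d_k=\delta$ if $y_k$ is used as a step. Put $d_k=0$ if it is used for a stopping decision or not at all. Then $d_k$ is a function of $y_1,\dots,y_{k-1}$, and the walk ends at
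$$U(y)=\sum_kd_ky_k.$$
The weighted probability of $y$ is
$$\prod_{k=1}^K\frac{e^{d_ky_k}}{2\cosh d_k}.\tag{9}$$

*The fitness function.* Choose an integer $b\ge2$ and $K$ disjoint blocks of loci, the $k$-th of length $b^{2k-1}$. Let $y_k(x)$ be the product of $2x_i-1$ over the $k$-th block, and put $u(x)=U(y(x))$. Start with all frequencies equal to $1/2$.

The initial distribution is exactly that of the lattice rule. Every block has at least two loci, so $V_A=0$. It remains to show that the distribution of $y(X)$ tends to (9) when first $M\to\infty$ and then $b\to\infty$. By (8) we may work with the neutral run.

*Separation of the blocks in time.* In the neutral run the averages $\eta_k(t)=y_k(p(t))$ are independent martingales. They start at 0 and end at $y_k=y_k(X)$. Since $E_0[4p_i(t)(1-p_i(t))]=(1-1/M)^t$, we have
$$E_0\eta_k(t)^2=\big(1-(1-1/M)^t\big)^{b^{2k-1}}.$$
Let $t_k=\lceil2kM\ln b\rceil$. As $M\to\infty$, the limit of $E_0\eta_j(t_k)^2$ is at least $1-1/b$ for $j\le k$ and at most $e^{-b}$ for $j>k$. Thus in the iterated limit, in mean square,
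$$\eta_j(t_k)-y_j\to0\quad(j\le k),\qquad\eta_j(t_k)\to0\quad(j>k).\tag{10}$$

Extend $d_k$ multilinearly. Define a martingale $w^*$ which starts at 0, is constant after $t_K$, and has the increments
$$d_k\big(\eta_1(t_{k-1}),\dots,\eta_{k-1}(t_{k-1})\big)\,\big(\eta_k(t+1)-\eta_k(t)\big),\qquad t_{k-1}\le t<t_k.$$
We use brackets for the sum of squared increments of any martingale. By (10),
$$E_0[w-w^*]=E_0\big(U(y)-w^*_\infty\big)^2\to0.$$
Also by (10), the expected contribution to $[\eta_k]$ from times outside $[t_{k-1},t_k)$ tends to zero. Together these facts give
$$E_0\Big|[w]-\sum_kd_k(y)^2[\eta_k]\Big|\to0.\tag{11}$$

*Evaluation of the weight.* Exchanging the two alleles at one locus of block $k$ changes the sign of $\eta_k$. So $[\eta_k]$ is independent of $y_k$. Apply (8) with $\varphi=1$ to the function $u=d\,y_k$, where $d$ is a constant with $|d|\le\gamma$. We obtain
$$E_0\,e^{-d^2[\eta_k]/2}\to1/\cosh d\qquad(M\to\infty).\tag{12}$$

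Now insert (11) and (12) into (8) for $u=U(y(x))$, and use the independence of the blocks. The probability of each sign vector $y$ tends to $2^{-K}e^{U(y)}/\prod_k\cosh d_k$. This is (9). □

**Remark:** For the functions in (iii), UMDA with an infinite population never leaves its starting point. With a finite population they attain every possible limit, including the best one.

## 6 The best and the worst limit

The set $\mathcal L(\nu)$ has a smallest and a largest element in the order described below. Both can be computed by a recursion. For a function $A$ on the lattice $\delta\mathbb Z$ let
$$I(A)(x)=\mathbf 1_{x=0}+\tfrac12\big(A(x-\delta)+A(x+\delta)\big).$$
Furthermore let
$$G(x)=\frac1\delta\Big(\sum_y|x-y|\,\nu_\delta(y)-|x|\Big).$$
Then $G\ge0$, $G$ vanishes for $|x|\ge\gamma$, and $I(G)-G=\nu_\delta$. Starting with $A_0^\pm=0$, define
$$A^+_{k+1}=\min\big(I(A^+_k),G\big),\qquad A^-_{k+1}=\max\big(I(A^-_k)-\nu_\delta,0\big).\tag{13}$$
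With $F_k^\pm=I(A_k^\pm)-A_{k+1}^\pm$ and $F^\pm_{-1}=0$, put
$$\mu_\delta^\pm(x)=e^x\sum_{k\ge0}(\cosh\delta)^{-k}\big(F_k^\pm(x)-F^\pm_{k-1}(x)\big).$$

The first recursion is the lattice form of the rule of Root (1969), which stops at each place as late as possible. The second is the filling scheme of Rost (1971), which stops there as early as possible. These rules and the idea of comparing their occupation times are classical (see also Rost, 1976). We include the short argument needed here.

**Theorem 5** *Let $\nu$ be a distribution on $[-\gamma,\gamma]$ with mean zero. As $\delta\to0$, the distributions $\mu_\delta^\pm$ converge weakly to elements $\mu^\pm$ of $\mathcal L(\nu)$. Every $\mu\in\mathcal L(\nu)$ satisfies*
$$\int\varphi\,d\mu^-\le\int\varphi\,d\mu\le\int\varphi\,d\mu^+\tag{14}$$
*whenever $\varphi(x)$ is a continuous convex function of $e^{-2x}$. This includes all continuous increasing convex functions of $x$.*

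**Proof:** Take any lattice rule for which $S_\kappa$ has distribution $\nu_\delta$. One exists by the lattice approximation lemma. Let
$$A_k(x)=\sum_{j<k}P(S_j=x,\ \kappa>j).$$
Counting arrivals and departures at $x$ gives
$$I(A_k)(x)-A_{k+1}(x)=P(S_\kappa=x,\ \kappa\le k)\in[0,\nu_\delta(x)].$$
The increasing limit of $A_k$ has finite support and solves $I(A)-A=\nu_\delta$. It therefore equals $G$. Consequently
$$\max\big(I(A_k)-\nu_\delta,0\big)\le A_{k+1}\le\min\big(I(A_k),G\big).$$
Since $I$ is monotone, induction gives $A_k^-\le A_k\le A_k^+\le G$.

Next we check that both sequences in (13) belong to lattice rules. By induction they increase with $k$. So do
$$F_k^+=\max\big(I(A_k^+)-G,0\big)\quad\text{and}\quad F_k^-=\min\big(I(A_k^-),\nu_\delta\big),$$
and both of these lie between 0 and $\nu_\delta$. At time $k$ and place $x$, let the walk stop or continue with probabilities in the ratio
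$$(F_k^\pm-F_{k-1}^\pm)(x):(A^\pm_{k+1}-A^\pm_k)(x).$$
By induction on $k$, these two numbers are exactly the probabilities of stopping and of continuing there. The rule stops at $\pm\gamma$, because $A_k^\pm\le G$. Its stopped distribution has total mass 1 and is at most $\nu_\delta$. Hence its pair is $(\nu_\delta,\mu_\delta^\pm)$.

Let $\lambda=1/\cosh\delta$ and
$$\Delta\varphi(x)=\tfrac\lambda2\big(e^\delta\varphi(x+\delta)+e^{-\delta}\varphi(x-\delta)\big)-\varphi(x).$$
The function $e^{-2x}$ is annihilated by $\Delta$. By Jensen's inequality, $\Delta\varphi\ge0$ for the functions in the theorem.

The weighted walk continues from $x$ at time $k$ with probability $e^x\lambda^k(A_{k+1}-A_k)(x)$. Adding its expected increments and summing by parts, we obtain for the second distribution $\mu_\delta$ of any of our rules
$$\int\varphi\,d\mu_\delta=\varphi(0)+(1-\lambda)\sum_{|x|<\gamma}e^x\,\Delta\varphi(x)\sum_{k\ge0}\lambda^kA_{k+1}(x).$$
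The right side increases with the $A_k$. This proves (14) on the lattice.

By the closure lemma, each limit point of $\mu_\delta^\pm$ belongs to $\mathcal L(\nu)$. By the lattice approximation lemma it satisfies (14). Two limit points with the same sign therefore give the same integral to $e^{-2jx}$ for all $j=0,1,\dots$, and so they coincide. □

**Corollary:** *Let $R^\pm(\nu)$ be the mean of $\mu^\pm$. For experiments with $M\to\infty$ and $\nu_M\to\nu$, the possible limiting values of $R$ are exactly the points of the interval $[R^-(\nu),R^+(\nu)]$.*

This follows from Theorems 4 and 5 and the convexity of $\mathcal L(\nu)$. No prediction based on the initial fitness distribution alone can give a shorter interval.

## 7 Comparison with Robertson's limit

**Theorem 6** *Let $R$ be the mean of some $\mu\in\mathcal L(\nu)$. Then*
$$R\le2\ln\int e^x\,\nu(dx).\tag{15}$$
*If $\gamma\le1$, and $V,m_3,m_4$ are the second, third and fourth moments of $\nu$, then*
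$$R=V+m_3/3+O(m_4)\tag{16}$$
*with an absolute constant.*

**Proof:** Under $Q$ the motion has drift one until $\tau$, so $R=E_QB_\tau=E_Q\tau$. By Jensen's inequality,
$$e^{R/2}\le E_Qe^{\tau/2}=Ee^{B_\tau}.$$
This is (15).

For $|B_\tau|\le1$ we have
$$B_\tau e^{B_\tau-\tau/2}=B_\tau+B_\tau^2+\tfrac12B_\tau^3-\tfrac12\tau B_\tau+O(B_\tau^4+\tau^2).$$
The martingale $B_t^3-3tB_t$ gives $E[\tau B_\tau]=m_3/3$. Together with (5) this yields (16). □

The first argument is a relative entropy bound, similar in spirit to those of Hledík et al. (2022). The leading term of (16) is the prediction of Robertson and of Paixão and Barton. The next term is also independent of the gene interactions.

**Corollary:** *Let $\nu$ be the distribution of the linear function $u=\sum_{i=1}^Kc_i(2x_i-1)$ at gene frequencies $1/2$. As $M\to\infty$, this function has the limit of selection $R_{\rm lin}=\sum_ic_i\tanh c_i$. Furthermore,*
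$$V-\tfrac13\sum_ic_i^4\le R_{\rm lin}\le R^+(\nu)\le2\sum_i\ln\cosh c_i\le V.$$

**Proof:** Use the proof of Theorem 4 with blocks of length one and $d_i=c_i$. Equation (11) now holds for another reason. For $i\ne j$, the products of simultaneous increments of $\eta_i$ and $\eta_j$ are martingale differences, and their sum has variance at most $1/M$. So (9) gives the value of $R_{\rm lin}$.

The inequalities follow from (15), $c\tanh c\ge c^2-c^4/3$ and $\cosh c\le e^{c^2/2}$. □

Robertson's value is thus an upper bound for all fitness functions with this initial distribution. If all effects $c_i$ are small, the linear function is almost the best of them.

**Example:** Let $\nu$ give the values $-\gamma,0,\gamma$ the probabilities $1/4,1/2,1/4$. This is the distribution of a scaled ONEMAX function with two loci. Rost's rule stops at once with probability $1/2$ and otherwise runs until $\pm\gamma$. Hence $R^-=\frac\gamma2\tanh\gamma$, whereas $R_{\rm lin}=\gamma\tanh\frac\gamma2$. Table 1 gives some values.

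| $\gamma$ | $R^-$ | $R_{\rm lin}$ | bound (15) | $V$ |
|---|---|---|---|---|
| 0.5 | 0.116 | 0.122 | 0.124 | 0.125 |
| 1 | 0.381 | 0.462 | 0.480 | 0.500 |
| 2 | 0.964 | 1.523 | 1.735 | 2.000 |

Table 1: Limits of selection for the initial distribution of ONEMAX with two loci.

For distributions with a density and large $\gamma$, gene interactions can remove almost the whole response.

**Theorem 7** *Fix a distribution on $[-1,1]$ with mean zero. Assume that it has a bounded density which is bounded away from zero near 0. Let $\nu^{(\gamma)}$ be its dilation by the factor $\gamma$. Then*
$$R^-(\nu^{(\gamma)})=(2+o(1))\ln\gamma\qquad(\gamma\to\infty).$$
*For the uniform distribution we have in addition $R^+(\nu^{(\gamma)})=\gamma-O(1)$.*

The proof is in Appendix 2.

## 8 Conclusion

For UMDA with many parents and fitness differences of order $1/M$, we have found all final fitness distributions which are compatible with a given initial one. If selection is weak compared with drift, the initial variance and third moment predict the limit well. If it is strong compared with drift, one and the same initial distribution may permit a response close to the maximum and a response which is only logarithmic in it.

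The bounds hold for every number of loci and every form of gene interaction. The functions used to approach them contain long parity blocks. We have not determined how much the range shrinks if only interactions of low order are admitted. Two-parent recombination, truncation selection and fitness differences which do not decrease with $M$ are not covered by our proofs.

## Appendix 1

Here we prove Theorem 1. The method is that of the hypercontractive inequality of Keevash et al. (2024), adapted to binomial frequencies.

Let $\xi_i=p_i'-p_i$. The binomial moments satisfy
$$E_0\xi_i^2=\frac{v_i}M,\qquad|E_0\xi_i^3|\le\frac{v_i}{M^2},\qquad E_0\xi_i^4\le\frac{3v_i^2}{M^2}+\frac{v_i}{M^3}.$$
Let $\alpha,\beta$ be Euclidean vectors with norms $a,b$. Expand the fourth power and use $4ab^3/M^2\le2a^2b^2/M+2b^4/M^3$. This gives
$$E_0\|\alpha+\xi_i\beta\|^4\le\Big(a^2+\frac{4v_i}Mb^2\Big)^2+\frac{3v_i}{M^3}b^4.\tag{17}$$

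Write $\xi_S$ and $v_S$ for products over $i\in S$. For arbitrary coefficients $c_S$ we claim
$$E_0\Big(\sum_Sc_S\xi_S\Big)^4\le\sum_Sv_S\Big(\frac3{M^3}\Big)^{|S|}h_S(4/M)^2,\tag{18}$$
where
$$h_S(z)=\sum_{T\cap S=\emptyset}c_{S\cup T}^2\,v_T\,z^{|T|}.$$

The claim is trivial for $n=0$. For the induction step, fix $\xi_n$ and apply the claim for $n-1$ loci to the coefficients $c_S+\xi_nc_{S\cup\{n\}}$. Each resulting sum $h_S(4/M)$ has the form $\|\alpha+\xi_n\beta\|^2$. Now average over $\xi_n$ with (17). Its two terms are precisely the terms of (18) for $S$ and for $S\cup\{n\}$.

We apply (18) to $Y$. Here $c_\emptyset=0$, and for $S\ne\emptyset$ the coefficient $c_S$ is the mixed derivative $\partial_Su(p)$. Then $h_\emptyset(1)$ is the variance of $u$, so it is at most $\gamma^2$. For $S\ne\emptyset$, the number $h_S(1)$ is the mean square of $\partial_Su(x)$, so it is at most $4^{|S|}\gamma^2$.

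By Cauchy–Schwarz,
$$h_S(4/M)^2\le h_S\big(1/(2M)\big)\,h_S(32/M).$$
For $M\ge32$ the last factor is at most $32\gamma^2/M$ if $S$ is empty, and at most $4^{|S|}\gamma^2$ otherwise. In both cases
$$\Big(\frac3{M^3}\Big)^{|S|}h_S(32/M)\le\frac{32\gamma^2}M\,(2M)^{-|S|}.$$
A set $U$ can be split into $S$ and $T$ in $2^{|U|}$ ways. Therefore
$$E_0Y^4\le\frac{32\gamma^2}M\sum_Uc_U^2\,v_U\,2^{|U|}(2M)^{-|U|}=\frac{32\gamma^2}M\,\Gamma.\qquad□$$

## Appendix 2

Here we prove Theorem 7. Constants in this appendix do not depend on $\gamma$. Recall that $\beta_t=B_t-\min(t,\tau)$ is a Brownian motion under $Q$, and that $R=E_Q\tau$.

*Lower bound for $R^-$.* Let $\tau$ be any rule with $\nu_\tau=\nu^{(\gamma)}$. Fix $0<\theta<1$ and put $T=2\theta\ln\gamma$ and $a=T^{2/3}$. Consider the event that $\tau\le T$ and $\sup_{t\le T}|\beta_t|\le a$.

On this event $B_\tau\in[-a,T+a]$, so its probability without drift is $O(T/\gamma)$. On the same event the weight $e^{\tau/2+\beta_\tau}$ is at most $e^{T/2+a}$. Its $Q$-probability is therefore at most $\gamma^{\theta-1+o(1)}$.

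Doob's inequality gives $Q(\sup_{t\le T}|\beta_t|>a)\le T/a^2\to0$. Hence $Q(\tau\le T)\to0$, uniformly in the rule. It follows that $R^-\ge(2\theta-o(1))\ln\gamma$. Now let $\theta\to1$.

*Upper bound for $R^-$.* Fix $0<\theta<1$ and put $T=\lceil2\theta^{-3}\ln\gamma\rceil$. Let $\rho$ be the first time at which $|B|=T^3$. Let $\Omega$ be the event that some integer $k\in[T,T^2]$ satisfies $k<\rho$ and $B_k\ge\theta k$. On $\Omega$ let $\sigma$ be the first such integer. Otherwise let $\sigma=\min(\rho,T^2)$.

Let $\nu'$ and $\nu''$ be the parts of the distribution of $B_\sigma$ which belong to $\Omega$ and to its complement. The measure $\nu'$ is supported in $[0,T^3]$. Its density at $x$ is at most
$$\sum_{k=T}^{T^2}e^{-x^2/(2k)}\,\mathbf 1_{x\ge\theta k}\le T^2e^{-\theta^2T/2}\le T^2\gamma^{-1/\theta}.$$
For large $\gamma$ we therefore have $\nu'\le\nu^{(\gamma)}$.

The distribution $\nu'+\nu''$ has mean zero and is supported in $[-T^3,T^3]$. So for large $\gamma$ and all $x$,
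$$\int|x-y|\,(\nu'+\nu'')(dy)\le\max(T^3,|x|)\le\int|x-y|\,\nu^{(\gamma)}(dy).$$
After normalization, the embedding theorem applies to $\nu''$ and $\nu^{(\gamma)}-\nu'$. We stop at $\sigma$ on $\Omega$, and we continue with this embedding otherwise. This defines a rule $\tau$ with $\nu_\tau=\nu^{(\gamma)}$.

Under $Q$ the motion has drift one until $\sigma$. Gaussian tail bounds give $Q(\Omega^c)\le e^{-cT^2}=o(1/\gamma)$, where $c>0$ depends on $\theta$. They also give
$$E_Q\sigma\le T+\sum_{k\ge T}e^{-(1-\theta)^2k/2}=T+o(1).$$
Since $E_QB_\sigma=E_Q\sigma$, we obtain
$$R^-\le E_QB_\tau\le E_Q\sigma+2\gamma\,Q(\Omega^c)\le T+o(1).$$
Again let $\theta\to1$.

*The value of $R^+$ for the uniform distribution.* Take the linear functions with $c_i=\gamma2^{-i}$ for $i\le K$. As $K\to\infty$, their initial distributions tend to the uniform distribution on $[-\gamma,\gamma]$. The corollary of Theorem 6 and the closure lemma give
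$$\gamma\ge R^+\ge\sum_{i\ge1}c_i\tanh c_i\ge\gamma-\sum_{i\ge1}2c_ie^{-2c_i}.$$
The last sum is bounded independently of $\gamma$, because the $c_i$ form a geometric sequence with ratio $1/2$. □
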